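\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\epsi{\varepsilon}
\def\OPT{\mathrm{OPT}}
\def\ee{\mathrm{e}}
\def\Slide{\mathtt{Slide}}
\def\Ramp{\mathtt{Ramp}}
\def\Fix{\mathtt{BatchFix}}
\def\mf{\mathtt{maxflow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Delay Ratios for On-Line Advance Reservation
with Small Bandwidth Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A user who reserves a bulk transfer wants to know at once when it will
end. Cohen, Fazlollahi and Starobinski showed that, with $1+\epsi$ times
the bandwidth, the maximum delay can be kept within a factor $2/\epsi$ of
the off-line optimum, or within $4/\epsi$ if completion times are
announced on arrival. We present an algorithm, called $\Slide$, that
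announces the completion time and the whole sending rate profile on
arrival and has ratio $1/\epsi$ on every network, for
$0<\epsi\le(\sqrt3-1)/2$. Its rates may vary, and its paths may be
switched, during a transfer. No on-line algorithm has a smaller ratio on
all networks, even if it is randomized and announces nothing. A second
algorithm works for every $\epsi>0$. Its ratio is within an additive
$1/2$ of the best possible for deterministic algorithms that announce
completion times, and equals the best possible value, $\ee/(1+\epsi)$,
for $\epsi\ge\ee-1$. Finally, if paths must also be fixed on arrival, we
show that the best deterministic ratio on networks with at most $m$ links
is $\Theta(\epsi^{-2}\log m)$, for $\epsi\le1/100$ and
$m\ge8\epsi^{-4}$.
\end{abstract}

\section{Introduction}

Scientific computing and data backup move very large files over networks
in which bandwidth can be reserved in advance. The scheduler of such a
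network has two tasks. It should keep delays short when the load is close
to capacity, and it should tell each user what service to expect at the
moment the request is made. These tasks conflict, since a promise given
now must be kept whatever requests come later.

Cohen, Fazlollahi and Starobinski~\cite{CFS} studied this problem by
comparing an on-line algorithm, whose links have $1+\epsi$ times their
original capacity, with the off-line optimum in the original network.
Their $\mathtt{BatchAll}$ algorithm has competitive ratio $2/\epsi$ for
the maximum delay, but does not tell an arriving user when the transfer
will end. Their $\mathtt{BatchLim}$ algorithm quotes the completion time
on arrival and has ratio $4/\epsi$.

Our main contribution is an algorithm, called $\Slide$, that improves
both bounds at once. For $0<\epsi\le\epsi_0$, where
\[
\epsi_0=(\sqrt3-1)/2\approx0.366,
\]
it has ratio $1/\epsi$ on every network. On arrival, each user is told
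the starting time, the completion time, and the sending rate at every
instant in between.

We show that $1/\epsi$ cannot be improved, even by a randomized algorithm
that promises nothing. Thus, for $\epsi\le\epsi_0$, quoting completion
times has no cost in the worst-case ratio. The networks in this lower
bound do not depend on $\epsi$. One of them has six nodes and forces a
ratio of $1/(4\epsi)-1/2$, so augmentation is indispensable even on a
fixed small network.

Some restriction on $\epsi$ is necessary, because we also prove that a
deterministic algorithm quoting completion times has ratio at least
$\ee/(1+\epsi)$. This exceeds $1/\epsi$ when $\epsi>1/(\ee-1)$. Our
second algorithm, called $\Ramp$, makes the same promises as $\Slide$ and
attains $\ee/(1+\epsi)$ for $\epsi\ge\ee-1$. For smaller $\epsi$ its
ratio is $1/\ln(1+\epsi)<1/\epsi+1/2$. The bound $4/\epsi$ is therefore
improved for every $\epsi$, although for $\epsi_0<\epsi<\ee-1$ we
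determine the best ratio only up to an additive $1/2$.

Both algorithms vary the sending rate and switch paths during a transfer.
The model of~\cite{CFS} permits this, and the greedy algorithms there
make use of it, but the batching algorithms do not. We therefore also ask
what happens when the paths must be fixed on arrival. For $\epsi\le1$,
our algorithm $\Fix$ immediately gives each request one time interval and
one constant flow, and has ratio $O(\epsi^{-2}\log m)$ on networks with
$m$ links. We prove a matching lower bound for deterministic algorithms
when $\epsi\le1/100$ and $m\ge8\epsi^{-4}$.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:limits} defines the model and proves the lower bounds
$1/\epsi$ and $\ee/(1+\epsi)$. Section~\ref{sec:comp} presents $\Slide$
and $\Ramp$. Section~\ref{sec:paths} treats the reservation of paths, and
Section~\ref{sec:concl} concludes.

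\section{Related Work}
\label{sec:related}

The ratios $2/\epsi$ and $4/\epsi$ are proved in~\cite{CFS}; see also the
journal version~\cite{CFSj}. We know of no better ratio for an algorithm
that quotes completion times in general networks.

The closest later result is due to Pa, Rajaraman and Stalfa~\cite{PRS},
who follow~\cite{JRS} in scheduling flows subject to capacities at their
endpoints. Their Proportional Allocation algorithm has ratio $1/\epsi$,
up to rounding to whole time steps, and they note that this extends to
requests that use any fixed set of resources. We take two ideas from that
work: serving files at rates proportional to their sizes, and comparing
with a lower bound obtained from intervals of arrivals. We do not regard
the ratio $1/\epsi$ without quotes as new. Proportional Allocation slows
down pending transfers whenever a burst arrives, so it cannot give a
competitive quote. Our task is to keep the same constant when no promised
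rate may ever be changed.

Without augmentation, \cite{PRS} proves a lower bound linear in the
number of nodes, by adapting a construction of Irani and Leung~\cite{IL}
that repeatedly creates a backlog at one place and spreads it. Our
constructions in rounds follow the same outline. Anand et
al.~\cite{ABFGK} study maximum flow time on $m$ unrelated machines. They
give a $2/\epsi$-competitive algorithm, a lower bound of $\Omega(m)$
without augmentation, and a lower bound of $\Omega(\log m)$ for
algorithms that assign jobs on arrival. All these lower bounds need the
system to grow, whereas Theorem~\ref{thm:lower} gives an unbounded ratio
on a fixed network. The nested sets in its proof are a standard device
from on-line load balancing~\cite{ANR}.

Spreading a job evenly over its time window goes back to the Average Rate
rule of Yao, Demers and Shenker~\cite{YDS}. The constant $\ee$ also
arises in minimizing maximum processor speed~\cite{BKP} and in on-line
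bidding~\cite{CKNY}. Those results suggested our lower bound for large
$\epsi$.

Andrews et al.~\cite{AFGZ} choose the paths of packets on arrival, using
exponential link weights in the manner of Garg and
K\"onemann~\cite{GK}. $\Fix$ uses their method. Their phases consist of
order $\epsi^{-2}\log m$ windows, and in our setting a window would have
to be about $1/\epsi$ times as long as the optimal delay. Our analysis
avoids this third factor of $1/\epsi$. The matching lower bound pairs
links of nearly equal load, an idea familiar from the carpool
problem~\cite{AANRSW}.

\section{On-Line Algorithms and their Limitations}
\label{sec:limits}

\subsection{Network Model}

We use the model of~\cite{CFS}. The network is a directed or undirected
graph $G(V,E)$ with $m=|E|$ links and capacities $C(e)>0$. Request $j$
arrives at time $r_j$ and asks to move a file of size $f_j>0$ from a node
$s_j$ to a different node $d_j$ reachable from it. Here
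$r_1\le r_2\le\cdots$, and requests are presented and answered one at a
time, even when their arrival times coincide.

At each time $t\ge r_j$, a schedule gives request $j$ a flow from $s_j$
to $d_j$, whose value is the \emph{sending rate}. The flow may use
several paths and may change over time. Data is not stored at
intermediate nodes. At every instant, apart from a set of measure zero,
the flows together must respect the capacities. The \emph{delay} of a
request is the time from its arrival to the end of its transfer.

Let $\OPT_j$ be the smallest possible maximum delay for requests
$1,\dots,j$ in the original network. It is nondecreasing in $j$. On-line
algorithms run in the \emph{augmented network}, with capacities
$(1+\epsi)C(e)$. An algorithm has \emph{ratio} $c$ if its maximum delay
on every sequence of $n$ requests is at most $c\,\OPT_n$. For a
randomized algorithm we take the expected maximum delay on each fixed
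sequence.

An algorithm is \emph{quoting} if it fixes the completion time of each
request on arrival. It is \emph{rate reserving} if it fixes on arrival
the sending rate as a function of time; such an algorithm is also
quoting. It is \emph{path reserving} if it fixes on arrival how much of
the file will cross each link. Since the sequence may end at any request,
a deterministic quoting algorithm with ratio $c$ must finish every
request $j$ by time $r_j+c\,\OPT_j$.

\subsection{Inefficiency Results}

Given an integer $M$ and a family $\mathcal S$ of subsets of
$\{1,\dots,M\}$, we define a directed acyclic network $G(M,\mathcal S)$
with unit capacities. It contains the path
\[
a_1\to b_1\to a_2\to b_2\to\cdots\to a_M\to b_M .
\]
The link $(a_i,b_i)$ is called \emph{bottleneck} $i$. For each
$S\in\mathcal S$ there are two more nodes, $s_S$ and $d_S$, and links
$(s_S,a_i)$ and $(b_i,d_S)$ for all $i\in S$. We use three kinds of
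request.
\begin{itemize}
\item A \emph{local} request on $i$ goes from $a_i$ to $b_i$.
\item A \emph{flexible} request on $S$ goes from $s_S$ to $d_S$. It can
be sent through any one bottleneck in $S$. Data that uses $(s_S,a_i)$ is
said to \emph{enter at} $i$, and must cross bottleneck $i$.
\item A \emph{through} request goes from $a_1$ to $b_M$. It uses all the
bottlenecks simultaneously.
\end{itemize}
The next lemma shows that through requests make overloads add up, even
when they occur on different bottlenecks.

\begin{lemma}
\label{lem:through}
Consider $R$ consecutive rounds, each of length $\Gamma\ge D$, in each of
which through requests of total size $D$ arrive. Choose any bottleneck
$i_\rho$ for round $\rho$. Let $W_\rho$ be the volume of local and
flexible data that crosses it during that round. If all delays in the
augmented network are at most $D$, then
\[
\sum_{\rho=1}^R\bigl(W_\rho+D-\Gamma\bigr)\le R\epsi\Gamma+D .
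\]
\end{lemma}
\begin{IEEEproof}
Let $z_\rho$ be the volume of through data sent during round $\rho$. All
of it crosses $i_\rho$ during that round, so
$W_\rho+z_\rho\le(1+\epsi)\Gamma$. The through requests of the first
$R-1$ rounds finish by the end of round $R$, so
$\sum_\rho z_\rho\ge(R-1)D$. Summing over the rounds gives the claim.
\end{IEEEproof}

\begin{theorem}
\label{thm:lower}
For every integer $k\ge2$ there is a directed network $G_k$ on which, for
every $\epsi>0$, every deterministic or randomized on-line algorithm has
ratio at least
\[
\frac{(1-1/k)^2}{\epsi}-\frac1k .
\]
The network $G_2$ has six nodes.
\end{theorem}
\begin{IEEEproof}
Let $N=k-1$ and $M=k^N$. Split $\{1,\dots,M\}$ into $k$ equal parts, and
split the parts in the same way until singletons are reached. Let
$\mathcal S$ consist of the sets in this hierarchy that are not
singletons, and let $G_k=G(M,\mathcal S)$. For $k=2$ there are two
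bottlenecks and one set, hence six nodes.

We may assume that the stated bound is positive. Fix $D>0$ smaller than
it and put $\Gamma=kD+1$. Then
\[
\mu=(k-1)^2/k-\epsi\Gamma>0 .
\]
Fix a small $\theta>0$ such that $D/\theta$ is an integer. A
\emph{stream} starting at $t$ consists of requests of size $\theta$ at
times $t,t+\theta,\dots,t+D-\theta$.

\emph{The requests.} There are $R$ independent rounds of length $\Gamma$.
In a round starting at $t_0$, let $t_h=t_0+hD$. Let $S_0=\{1,\dots,M\}$,
and let $S_{h+1}$ be a uniformly random one of the $k$ parts of $S_h$.
Thus $S_N=\{i^*\}$ is a singleton.
\begin{itemize}
\item At time $t_h$, for $0\le h<N$, a flexible request on $S_h$ of size
$(1-1/k)|S_h|$ arrives, and a local stream starts on every $i\in S_h$.
\item At time $t_N$, a local request of size $1$ arrives on $i^*$, and a
through stream starts.
\end{itemize}

\emph{An off-line schedule.} Each bottleneck in $S_h\setminus S_{h+1}$
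carries one unit of the flexible request during $[t_h,t_h+1]$. It then
carries the stream that started at $t_h$, one time unit late. The
bottlenecks in $S_{h+1}$ carry their streams without waiting. The unit
request on $i^*$ is sent during $[t_N,t_N+1]$. All bottlenecks are free
at time $t_N+1$, so the through stream can be sent one time unit late,
ending at $t_0+\Gamma$. The optimum is thus at most $1+\theta$.

\emph{The on-line schedule.} Fix the random choices of the algorithm. Let
$V_h$ be the volume of the flexible request on $S_h$ that is sent before
$t_{h+1}$, and let $Y_h$ be the part of this volume that enters at $i^*$.
Given all arrivals before $t_{h+1}$, the index $i^*$ is uniform in $S_h$.
Hence, in round $\rho$, the variable
\[
Z_\rho=\sum_{h=0}^{N-1}\bigl(Y_h-V_h/|S_h|\bigr)
\]
has mean zero given the earlier rounds. It is determined by rounds
$1,\dots,\rho$, and $|Z_\rho|\le NM$. It follows that $\sum_\rho Z_\rho$
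has mean zero and variance at most $R(NM)^2$.

Suppose that all delays are at most $D$. Then $V_h=(1-1/k)|S_h|$, and
every local or flexible request finishes within its own round. The local
requests on $i^*$ have total size $ND+1=\Gamma-D$. Taking $i_\rho=i^*$ in
each round, we obtain
\[
W_\rho\ge\Gamma-D+(k-1)^2/k+Z_\rho .
\]
Lemma~\ref{lem:through} now gives $\sum_\rho Z_\rho\le D-R\mu$. For
$R>D/\mu$, Chebyshev's inequality bounds the probability of this event by
$R(NM)^2/(R\mu-D)^2$, which tends to zero as $R\to\infty$.

This estimate does not depend on the random choices of the algorithm.
Therefore some fixed sequence has expected maximum delay at least
$(1-o(1))D$, and the ratio is at least $D/(1+\theta)$. Let $\theta\to0$
and let $D$ increase to the stated bound.
\end{IEEEproof}

\begin{corollary}
\label{cor:lower}
No on-line algorithm has ratio less than $1/\epsi$ on all networks.
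Without augmentation, no on-line algorithm has a finite ratio on $G_2$.
\end{corollary}
\begin{IEEEproof}
For the first claim let $k\to\infty$. For the second, a schedule in the
original network is feasible for every $\epsi>0$, so we may let
$\epsi\to0$.
\end{IEEEproof}

Quoting algorithms face a second obstacle, which dominates when $\epsi$
is large.

\begin{theorem}
\label{thm:lowere}
For every $\epsi>0$, a deterministic quoting algorithm that has ratio $c$
on all directed paths satisfies $c\ge\ee/(1+\epsi)$.
\end{theorem}
\begin{IEEEproof}
Fix $\delta>0$. Take a path $v_0\to\cdots\to v_N$ whose $i$th link has
capacity $\ee^{-\delta i}$. Request $j$, for $1\le j\le N$, arrives at
time $0$ and sends one unit from $v_0$ to $v_j$. Sending the first $j$
files at a common constant rate shows that
\[
\OPT_j\le\max_{i\le j}\,(j+1-i)\,\ee^{\delta i}
\le\frac{\ee^{\delta(j+1)}}{\ee\delta},
\]
because $y\ee^{-\delta y}\le1/(\ee\delta)$ for all $y$. The algorithm
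must therefore finish request $j$ by time
$t_j=c\,\ee^{\delta(j+1)}/(\ee\delta)$. Put $t_0=0$. All data sent during
$(t_{i-1},t_i]$ belongs to requests $j\ge i$ and crosses link $i$. Hence
\begin{align*}
N&\le(1+\epsi)\sum_{i=1}^N(t_i-t_{i-1})\,\ee^{-\delta i}\\
&=\frac{(1+\epsi)c}{\ee\delta}
\bigl(\ee^\delta+(N-1)(\ee^\delta-1)\bigr).
\end{align*}
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$.
\end{IEEEproof}

\section{Competitive Algorithms}
\label{sec:comp}

We now give two rate reserving algorithms. In both, all transfers in
progress send the same fraction of their files per unit of time. The
algorithms differ in how they set this common pace and in when they let a
new request join.

\subsection{Capacity Bounds}

A \emph{routing} of request $j$ is a static flow of value $f_j$ from
$s_j$ to $d_j$. Its \emph{load} on link $e$ is its flow on $e$ divided by
$C(e)$, and is measured in units of time. As in~\cite{CFS}, $\mf(G,L)$
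denotes the least time in which a set $L$ of requests can be sent
concurrently in the original network. Equivalently, it is the minimum,
over routings of these requests, of the largest total load on a link. It
is the value of a linear program. The following lemma is the averaging
argument of~\cite{CFS}.

\begin{lemma}
\label{lem:opt}
For every $j$, requests $1,\dots,j$ have routings with loads $\ell_h^*$
such that, for all $i\le k\le j$ and all $e\in E$,
\[
\sum_{h=i}^k\ell_h^*(e)\le r_k-r_i+\OPT_j .
\]
\end{lemma}
\begin{IEEEproof}
Integrate over time the flow of each request in an optimal schedule.
Requests $i,\dots,k$ are sent within $[r_i,r_k+\OPT_j]$, and link $e$
carries at most $C(e)$ per unit of time.
\end{IEEEproof}

When request $j$ arrives, both algorithms compute the estimate
\[
\Lambda_j=\max_{i\le k\le j}
\bigl[\mf(G,\{i,\dots,k\})-(r_k-r_i)\bigr].
\]

\begin{corollary}
\label{cor:cap}
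The estimates are positive and nondecreasing, and $\Lambda_j\le\OPT_j$.
Let $L$ be a set of requests with smallest index $i$ and largest index
$j$. If
\begin{equation}
r_j-r_i+\Lambda_j\le(1+\epsi)P,
\label{eq:cap}
\end{equation}
then the augmented network can carry all requests $h\in L$
simultaneously, at rates $f_h/P$.
\end{corollary}
\begin{IEEEproof}
Positivity and monotonicity follow from the definition, and
$\Lambda_j\le\OPT_j$ follows from Lemma~\ref{lem:opt}. Also
$\mf(G,L)\le r_j-r_i+\Lambda_j$. Take routings that attain $\mf(G,L)$ and
divide them by $P$.
\end{IEEEproof}

Thus it suffices to choose the rates. Whenever a transfer starts or ends,
the algorithms compute routings that attain $\mf(G,L)$ for the set $L$ of
transfers in progress. Until the next such event they use these routings,
scaled to the promised rates.

\subsection{The $\Slide$ Competitive Algorithm}

Let $0<\epsi\le\epsi_0$ and $c=1/\epsi$. The restriction on $\epsi$ is
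equivalent to
\begin{equation}
c\ge2+2\epsi .
\label{eq:range}
\end{equation}
If all estimates had the same value $\Lambda$, we could send each file at
a constant rate during $[r_j,r_j+c\Lambda]$, and \eqref{eq:cap} would
hold with $P=c\Lambda$. The difficulty arises when the estimate grows.
The old transfers cannot be slowed down, and a new request may overload
the network if it joins them at their pace. It has to wait, and must
later make up the lost time.

$\Slide$ arranges this by means of a virtual time $u$. Request $j$
receives a \emph{mark} $\psi_j$ and is sent uniformly over the virtual
interval $[\psi_j,\psi_j+1)$. A clock $T$ converts virtual time into real
time. The algorithm records the estimates in a positive nondecreasing
step function $\lambda$ on $\mathbb R$, and defines
\begin{align*}
H(u)&=r_1+\Lambda_1+c\int_0^u\lambda(v-1)\,dv,\\
T(u)&=H(u)-\int_0^1 2(1-y)\,\lambda(u-1-y)\,dy .
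\end{align*}
Write $\bar\lambda(u)=\int_{u-2}^{u-1}\lambda(v)\,dv$. The integral
subtracted in the definition of $T$ equals
$\int_{u-2}^{u-1}2(v-u+2)\lambda(v)\,dv$. Hence $T$ is continuous and,
except at finitely many points,
\begin{equation}
T'(u)=(c-2)\,\lambda(u-1)+2\bar\lambda(u).
\label{eq:pace}
\end{equation}
As $c>2$, both $H$ and $T$ are increasing bijections of $\mathbb R$.
Request $j$ is handled as follows.
\begin{enumerate}
\item Compute $\Lambda_j$.
\item If $j=1$, set $\lambda\equiv\Lambda_1$. Otherwise, set
$\lambda(u)\leftarrow\Lambda_j$ for all $u>\psi_{j-1}$.
\item Let $\psi_j$ be the solution of
\begin{equation}
H(\psi_j)=r_j+\Lambda_j .
\label{eq:mark}
\end{equation}
\item Return the starting time $T(\psi_j)$ and the completion time
$T(\psi_j+1)$. For $\psi_j\le u<\psi_j+1$, reserve the rate $f_j/T'(u)$
at time $T(u)$.
\end{enumerate}
The substitution $t=T(u)$ shows that the reserved rate integrates to
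$f_j$. We first check that later requests do not disturb a reservation.

\begin{lemma}
\label{lem:stable}
The marks are nondecreasing, and $\lambda(\psi_j)=\Lambda_j$. Requests
after $j$ change neither $\lambda$ on $(-\infty,\psi_j]$ nor $H$ and $T$
on $(-\infty,\psi_j+1]$.
\end{lemma}
\begin{IEEEproof}
We have $\psi_1=0$ and $\lambda(0)=\Lambda_1$. Let $j>1$, and assume
inductively that $\psi_{j-1}\ge0$. Step~2 changes $\lambda$ only beyond
$\psi_{j-1}$, so it changes $H$ and $T$ only beyond $\psi_{j-1}+1$. After
this step we still have
\[
H(\psi_{j-1})=r_{j-1}+\Lambda_{j-1}\le r_j+\Lambda_j ,
\]
so $\psi_j\ge\psi_{j-1}$. If $\psi_j>\psi_{j-1}$, then
$\lambda(\psi_j)=\Lambda_j$ by step~2. Otherwise equality holds in the
display, which forces $\Lambda_j=\Lambda_{j-1}=\lambda(\psi_j)$. The last
assertion follows because the marks are nondecreasing.
\end{IEEEproof}

\begin{theorem}
\label{thm:slide}
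Let $0<\epsi\le(\sqrt3-1)/2$. On every network, the rates reserved by
$\Slide$ are feasible in the augmented network. Every request $j$ starts
no earlier than $r_j$ and has delay at most
$\Lambda_j/\epsi\le\OPT_j/\epsi$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:stable}, we may use the functions $\lambda$, $H$ and
$T$ as they stand after the last request.

\emph{Starting time.} We have $\lambda\le\Lambda_j$ on
$(-\infty,\psi_j]$, and the weight $2(1-y)$ has integral $1$. So
\eqref{eq:mark} gives $T(\psi_j)\ge H(\psi_j)-\Lambda_j=r_j$.

\emph{Completion time.} The definitions of $H$ and $T$ give
\begin{align*}
T(\psi_j+1)&=H(\psi_j)+\int_0^1(c-2+2y)\,\lambda(\psi_j-y)\,dy\\
&\le r_j+\Lambda_j+(c-1)\Lambda_j=r_j+c\Lambda_j ,
\end{align*}
since the weight $c-2+2y$ is nonnegative and has integral $c-1$.

\emph{Capacity.} Consider a time $T(u)$ at which some transfer is in
progress. By excluding finitely many instants, we may assume that $u-1$
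is not a mark. The transfers in progress are those with marks in
$(u-1,u]$. Let $i$ and $j$ be their smallest and largest indices. Then
$u-1<\psi_i$, and either $i=1$ or $\psi_{i-1}<u-1$. In both cases
$\lambda(u-1)=\Lambda_i$. By \eqref{eq:mark},
\begin{align*}
r_j-r_i+\Lambda_j&=H(\psi_j)-H(\psi_i)+\Lambda_i\\
&\le H(u)-H(u-1)+\lambda(u-1)\\
&=c\bar\lambda(u)+\lambda(u-1).
\end{align*}
On the other hand, \eqref{eq:pace} and $c\epsi=1$ give
\begin{multline*}
(1+\epsi)T'(u)-c\bar\lambda(u)-\lambda(u-1)\\
=(c-2-2\epsi)\bigl(\lambda(u-1)-\bar\lambda(u)\bigr).
\end{multline*}
The first factor is nonnegative by \eqref{eq:range}, and the second is
nonnegative because $\lambda$ is nondecreasing. Thus \eqref{eq:cap} holds
with $P=T'(u)$, and Corollary~\ref{cor:cap} completes the proof.
\end{IEEEproof}

\subsection{The $\Ramp$ Competitive Algorithm}

The next algorithm works for every $\epsi>0$. It chooses the completion
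time first and works backwards to find the starting time. Let
\begin{equation}
c=\begin{cases}
1/\ln(1+\epsi), & \epsi\le\ee-1,\\
\ee/(1+\epsi), & \epsi\ge\ee-1 .
\end{cases}
\label{eq:c}
\end{equation}
The algorithm builds a function $g$ of real time, whose reciprocal is the
common pace. Request $j$ is handled as follows.
\begin{enumerate}
\item Compute $\Lambda_j$ and set $t_j=r_j+c\Lambda_j$.
\item If $j=1$, set $g=c\Lambda_1$ on $(-\infty,t_1]$. Otherwise, set
$g(t)=\max(c\Lambda_{j-1},\,t-r_j)$ for $t_{j-1}<t\le t_j$.
\item Find $\sigma_j$ such that $\int_{\sigma_j}^{t_j}dt/g(t)=1$.
\item Return the interval $[\sigma_j,t_j]$, and reserve the rate
$f_j/g(t)$ at each time $t$ in it.
\end{enumerate}

\begin{theorem}
\label{thm:ramp}
Let $\epsi>0$ and let $c$ be given by \eqref{eq:c}. On every network, the
rates reserved by $\Ramp$ are feasible in the augmented network. Every
request $j$ starts no earlier than $r_j$ and has delay
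$c\Lambda_j\le c\,\OPT_j$.
\end{theorem}
\begin{IEEEproof}
The times $t_j$ are nondecreasing, so no value of $g$ is ever changed. We
have $g(t_j)=c\Lambda_j$ and $t_{j-1}-r_j\le c\Lambda_{j-1}$. Hence $g$
is continuous and piecewise linear, with slopes $0$ and $1$. Since
$g\le c\Lambda_j$ up to time $t_j$, step~3 gives
$t_j-\sigma_j\le c\Lambda_j$, that is, $\sigma_j\ge r_j$.

Let $i$ and $j$ be the smallest and largest indices of the transfers in
progress at time $t$, and put $q=g(t_j)/g(t)\ge1$. As $r_h=t_h-g(t_h)$
for every $h$, and $t\le t_i$,
\[
r_j-r_i=\int_{t_i}^{t_j}(1-g')\le\int_t^{t_j}(1-g').
\]
Since $t\ge\sigma_j$, it follows that
\[
1\ge\int_t^{t_j}\frac{1-g'}{g}+\int_t^{t_j}\frac{g'}{g}
\ge\frac{r_j-r_i}{g(t_j)}+\ln q .
\]
Therefore $q\le\ee$ and
\[
r_j-r_i+\Lambda_j\le g(t)\cdot q\,(1+1/c-\ln q).
\]
The function $q(1+1/c-\ln q)$ has derivative $1/c-\ln q$. Its maximum on
$[1,\ee]$ is $\ee^{1/c}$ if $c\ge1$ and $\ee/c$ if $c\le1$. By
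\eqref{eq:c}, this maximum is $1+\epsi$ in both cases. Thus
\eqref{eq:cap} holds with $P=g(t)$.
\end{IEEEproof}

Together with Corollary~\ref{cor:lower} and Theorem~\ref{thm:lowere}, the
last two theorems give our main result.

\begin{corollary}
\label{cor:main}
Let $c^*(\epsi)$ be the best ratio that a deterministic quoting algorithm
can guarantee on all networks. Then
\[
c^*(\epsi)=\begin{cases}
1/\epsi, & 0<\epsi\le(\sqrt3-1)/2,\\
\ee/(1+\epsi), & \epsi\ge\ee-1 .
\end{cases}
\]
For the remaining values of $\epsi$,
\[
\max\Bigl(\frac1\epsi,\frac{\ee}{1+\epsi}\Bigr)\le c^*(\epsi)
\le\frac1{\ln(1+\epsi)}<\frac1\epsi+\frac12 .
\]
All the upper bounds are achieved by rate reserving algorithms.
\end{corollary}

Both algorithms obtain $\Lambda_j$ from $\Lambda_{j-1}$ with $j$
concurrent flow computations, and perform one more when a transfer starts
or ends. The functions $\lambda$, $H$, $T$ and $g$ have $O(j)$ pieces,
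each of degree at most two. The work for request $j$ is thus polynomial
in $j$ and the size of the network, if evaluating an elementary function
counts as one operation.

\section{Reserving Paths on Arrival}
\label{sec:paths}

The algorithms above leave the choice of paths until the data is sent. In
this section we determine the cost of making that choice on arrival.

\subsection{The $\Fix$ Competitive Algorithm}

Let $0<\epsi\le1$, $\gamma=\epsi/5$ and $K=12\epsi^{-2}\ln(2m)$. The
algorithm keeps a guess $B$ of the optimum, initially
$\mf(G,\{1\})=\OPT_1$. It places requests in batches, each labelled by a
guess and an integer. Request $j$ is handled as follows.
\begin{enumerate}
\item Set $D=KB$ and $n=\lfloor r_j/D\rfloor$. Let $x(e)$ be the total
load on link $e$ of the requests already in batch $(B,n)$.
\item Among the routings of request $j$ whose load satisfies
$\ell(e)\le B$ on every link, find one that minimizes
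$\sum_e(1+\gamma)^{x(e)/B}\,\ell(e)$.
\item If there is no such routing, or if the one found has
$x(e)+\ell(e)>(1+\epsi)D$ on some link, double $B$ and go to step~1.
\item Add the request to batch $(B,n)$. Reserve its routing, divided by
$D$, as a constant flow during $[(n+3)D,(n+4)D)$.
\end{enumerate}
Step~2 is a single-commodity minimum cost flow problem.

\begin{lemma}
\label{lem:guess}
If $B\ge\OPT_j$, then step~3 does not double $B$ for request $j$.
\end{lemma}
\begin{IEEEproof}
Take the routings of Lemma~\ref{lem:opt}. Each has load at most $B$ on
every link, so it is a candidate in step~2. The requests of the current
batch, followed by request $j$, are consecutive. Renumber them
$1,\dots,q$. Let $x_h(e)$ be the total load of the routings chosen for
the first $h$ of them, and put
\[
w_h(e)=(1+\gamma)^{x_h(e)/B},\qquad \Phi_h=\sum_e w_h(e).
\]
Then $\Phi_0=m$. We have $(1+\gamma)^y\le1+\gamma y$ for $0\le y\le1$.
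With the minimality in step~2 and $w_{h-1}\le w_h$, this gives
\[
\Phi_h-\Phi_{h-1}\le\frac\gamma B\sum_e w_h(e)\,\ell_h^*(e).
\]
Fix a link and omit it from the notation. Put $\Delta_1=w_1$ and
$\Delta_i=w_i-w_{i-1}\ge0$ for $i>1$. For $p\le q$, Lemma~\ref{lem:opt}
yields
\begin{align*}
\sum_{h=1}^p w_h\ell_h^*
&=\sum_{i=1}^p\Delta_i\sum_{h=i}^p\ell_h^*
\le\sum_{i=1}^p\Delta_i\,(B+r_p-r_i)\\
&=Bw_p+\sum_{h=1}^{p-1}w_h\,(r_{h+1}-r_h).
\end{align*}
Summing over the links, we obtain
\[
(1-\gamma)\Phi_p\le m+\frac\gamma B
\sum_{h=1}^{p-1}\Phi_h\,(r_{h+1}-r_h).
\]
Let $\beta=\gamma/((1-\gamma)B)$. Induction on $p$ now gives
$\Phi_p\le2m\exp(\beta(r_p-r_1))$, because $1/(1-\gamma)\le2$ and a left
Riemann sum of an increasing function is at most its integral. Finally,
$w_q(e)\le\Phi_q$, $r_q-r_1<D$ and $\ln(1+\gamma)\ge\gamma/(1+\gamma)$.
Hence
\begin{align*}
x_q(e)&\le\frac{1+\gamma}{\gamma}B\ln(2m)+\frac{1+\gamma}{1-\gamma}D\\
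&\le\frac6\epsi B\ln(2m)+\Bigl(1+\frac\epsi2\Bigr)D=(1+\epsi)D
\end{align*}
on every link, so the request passes the test in step~3.
\end{IEEEproof}

\begin{theorem}
\label{thm:fix}
Let $0<\epsi\le1$. On every network with $m$ links, the flows reserved by
$\Fix$ are feasible in the augmented network, and request $j$ has delay
at most $96\,\epsi^{-2}\ln(2m)\,\OPT_j$.
\end{theorem}
\begin{IEEEproof}
A request that arrives at time $r$ and is accepted with parameter $D$ is
sent within $(r+2D,r+4D]$. By Lemma~\ref{lem:guess}, request $j$ is
accepted with $B<2\,\OPT_j$. Its delay is therefore at most $8K\,\OPT_j$.

Step~3 makes each batch feasible on its own. Distinct batches with the
same guess use disjoint intervals. If a later request, arriving at
$r'\ge r$, is accepted with $D'\ge2D$, then it starts after
$r'+2D'\ge r+4D$. So batches with different guesses also use disjoint
intervals.
\end{IEEEproof}

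\subsection{Tightness of the Bound}

The adversary below forces an overload of order $\sqrt{D\log m}$ on some
bottleneck within time $D$. Through requests make these overloads add up,
while the extra bandwidth removes only $O(\epsi D)$ per round.

\begin{theorem}
\label{thm:pathlower}
Let $0<\epsi\le1/100$, and let $M\ge\epsi^{-2}$ be an even integer. There
is a directed network with $2M^2-1$ links on which every deterministic
path reserving algorithm has ratio at least $\ln M/(625\epsi^2)$. This
holds even if the algorithm promises neither rates nor completion times.
\end{theorem}
\begin{IEEEproof}
Use $G(M,\mathcal S)$, where $\mathcal S$ consists of all pairs. It has
$2M-1+4\binom M2=2M^2-1$ links. Put $\eta=100\epsi\le1$ and
$X=\ln M/(2\eta)$. Choose an integer $D$ with
\[
\frac{\ln M}{625\epsi^2}<D<\frac{\ln M}{400\epsi^2};
\]
the two bounds differ by at least $9\ln M>1$. Then
\begin{equation}
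D\eta^2>16\ln M,\quad X>2\epsi D,\quad \eta\sqrt M\ge32 .
\label{eq:par}
\end{equation}

\emph{The requests.} There are $R$ rounds, each consisting of $2D$ steps
of unit length. Requests have size $1$ and arrive at the beginning of a
step. In each of the last $D$ steps of a round, one through request
arrives.

During the first $D$ steps we keep track of the \emph{excess} $x_i$ of
each bottleneck. This is the local volume of the round on $i$, plus the
flexible volume of the round assigned to enter at $i$, minus the number
of steps taken. As long as all $x_i\le X$, a step is as follows. Sort the
bottlenecks by excess and pair the first with the second, the third with
the fourth, and so on. For each pair, issue a flexible request on it. The
algorithm assigns a share $y\in[1/2,1]$ to one member of the pair. Issue
a local request on that member. Its excess rises by $y$, and that of its
partner falls by $y$.

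Once some $x_i>X$ at the end of a step, each of the remaining steps among
the first $D$ issues one local request on every bottleneck. This leaves
the excesses unchanged.

An off-line schedule sends each flexible request through the member of
its pair that receives no local request. It finishes every request within
one step, so the optimum is at most $1$.

\emph{Some excess exceeds $X$.} Let $w_i=\exp(\eta x_i)$ and
$\Phi=\sum_i w_i$. Since $\sum_i x_i=0$ after every step, convexity gives
$\Phi\ge M$. Consider a step that starts with all $x_i\le X$, so that all
$w_i\le\sqrt M$. For a pair with weights $w\ge w'$, the sum of the two
weights increases by at least
\begin{align*}
&w'\ee^{\eta y}+w\ee^{-\eta y}-w-w'\\
&\quad=w'(\ee^{\eta y}+\ee^{-\eta y}-2)-(w-w')(1-\ee^{-\eta y})\\
&\quad\ge\eta^2w'/4-\eta(w-w')\\
&\quad\ge\eta^2(w+w')/8-2\eta(w-w').
\end{align*}
The pairs are consecutive in sorted order, so their differences $w-w'$
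add up to at most $\sqrt M$. By \eqref{eq:par} and $\Phi\ge M$, the
increase of $\Phi$ is at least
\[
\eta^2\Phi/8-2\eta\sqrt M\ge\eta^2\Phi/16 .
\]
Thus $\Phi$ grows by a factor of at least
$1+\eta^2/16\ge\exp(\eta^2/32)$. After $D$ such steps, \eqref{eq:par}
gives $\Phi>M\sqrt M$, and then some $x_i>X$. So in every round, some
bottleneck $i_\rho$ has excess greater than $X$ after the first $D$
steps.

\emph{The delay.} Suppose that all delays are at most $D$. Every local or
flexible request then finishes within its own round, so $W_\rho>D+X$.
Lemma~\ref{lem:through} with $\Gamma=2D$ gives $X\le2\epsi D+D/R$. This
contradicts \eqref{eq:par} for large $R$. Hence the ratio exceeds $D$.
\end{IEEEproof}

\begin{corollary}
For $0<\epsi\le1/100$ and $m\ge8\epsi^{-4}$, the best ratio that a
deterministic path reserving algorithm can guarantee on all networks with
at most $m$ links is $\Theta(\epsi^{-2}\log m)$.
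\end{corollary}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:fix}. For the lower bound, apply
Theorem~\ref{thm:pathlower} with the largest even $M\le\sqrt{m/2}$. This
$M$ is at least $\epsi^{-2}$, and $\ln M=\Omega(\log m)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

We have shown that, for $\epsi\le(\sqrt3-1)/2$, the ratios $2/\epsi$ and
$4/\epsi$ of~\cite{CFS} can both be replaced by the optimal value
$1/\epsi$. A single algorithm achieves this while fixing every sending
rate on arrival, provided that rates may vary and paths may be switched.
Fixing the paths on arrival is more expensive. For small $\epsi$ and
networks of size at least polynomial in $1/\epsi$, it raises the best
deterministic ratio to $\Theta(\epsi^{-2}\log m)$.

The exact ratio for quoting algorithms remains open for
$(\sqrt3-1)/2<\epsi<\ee-1$. It is also open whether randomization helps
path reserving algorithms, and whether our lower bounds $1/\epsi$ and
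$\Omega(\epsi^{-2}\log m)$ hold in undirected networks.

\end{document}
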